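\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wo}{\bar w}
\newcommand{\bh}{\hat\beta}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\SGF}{\mathrm{SGF}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Et}{\mathcal{E}}

\title{A Short Proof of the Covariance Formula for Stochastic Gradient Flow\\ and of its Test Risk for Weak Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veiga, Remizova and Macris used a path integral to obtain the Gaussian fluctuations of stochastic gradient flow at small learning rate, and from them the test risk of a weak features model. We give short rigorous proofs of both results. The Gaussian limit follows from dominated convergence, once the rescaled process is stopped at distance one from its intended limit. The drift needs to be differentiable, and the diffusion matrix continuous, only at the points of the deterministic trajectory. The weak features formulas follow from one averaging identity and the Marchenko--Pastur law.
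\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with learning rate $\gamma$ is commonly modeled by a diffusion, the stochastic gradient flow (SGF), which perturbs gradient flow (GF) by a noise of size $\sqrt\gamma$. To compare the test risks of the two flows one needs the law of their difference. The main result of Veiga, Remizova and Macris~\cite{VRM} is that for small $\gamma$ this difference is Gaussian, with an explicit covariance $\gamma C(t)$. They derive it by a heuristic Laplace approximation of a path integral, and then compute the resulting risk curves for a model with double descent.

Our \textbf{main contributions} are the following.
\begin{description}[wide=2pt]
\item[C1] We prove the Gaussian limit and the covariance formula for a general It\^o equation with state-dependent, possibly degenerate noise (Theorem~\ref{thm:main}). The limit requires one identity, one stopping time and dominated convergence. Under the global Lipschitz conditions quoted in~\cite{VRM}, one application of It\^o's formula adds the convergence of all moments.
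\item[C2] We specialize the theorem to SGF and deduce the difference of test risks at order $\gamma$ (Corollary~\ref{cor:risk}).
\item[C3] We prove the finite-size, high-dimensional and infinite-time formulas for the stochastic correction in the weak features model, along with the GF risk curve (Theorem~\ref{thm:weak}). The regimes $p\le n$ and $p>n$ are treated together, without pseudo-inverses, the distribution of singular vectors or a concentration assumption. We also bound the error of the approximation uniformly in time (Proposition~\ref{prop:error}).
\end{description}

\paragraph{Relation to previous work --}
For smooth coefficients the Gaussian limit is classical. It goes back to Blagoveshchenskii~\cite{Bla}; see also~\cite[Chapter~2]{FW}. The usual proof first bounds the distance to the deterministic path and then feeds this bound into a second estimate for the linearization error. Explicit bounds of this kind are given in~\cite{BMB}. Other routes use weak convergence of martingales, as in~\cite[Chapter~11]{EK}, or interpolation along a twice differentiable flow~\cite{HHJM,DS}.

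The shortest earlier proof that we know, and the closest to ours, is that of Almada Monter and Bakhtin~\cite[Lemma~5]{AB}, which also allows perturbations of the drift and of the initial point. The use of the identity~\eqref{eq:duhamel} together with a stopping time is taken from there. Tubes around deterministic paths are also central to the work of Berglund and Gentz~\cite{BG}. In~\cite{AB} the process is stopped on leaving a tube of radius $\gamma^{a}$, $1/4<a<1/2$, around the \emph{deterministic} path. A quadratic Taylor bound and the Burkholder--Davis--Gundy inequality control the remainders, a tightness argument shows that exit is unlikely, and the remainder bounds are then used again to conclude.

We center the tube on the \emph{Gaussian} approximation and give it radius $\sqrt\gamma$. The rescaled process is then dominated by a single random variable, so the remainders tend to zero by the definitions of derivative and continuity. Moreover, leaving the tube now means that the error is large, so bounding the exit probability is no longer a separate task. The intermediate scale, the second derivatives and the quantitative estimates all drop out. This choice of stopping time is the new point, and we have not seen it used for this theorem. Unlike the quantitative proofs, ours gives no rate of convergence.

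The weak features model comes from~\cite{BF,BHX}, and the formulas of Theorem~\ref{thm:weak} are those of~\cite{VRM}. Ali, Dobriban and Tibshirani~\cite{ADT} applied variation of constants to SGF for least squares. The Volterra equations behind Proposition~\ref{prop:error} are due to Paquette et al.~\cite{PLPP,PPAP}; see~\cite{NI} for a recent extension of the high-dimensional theory to nonlinear models. We rederive what we need. The only outside results used are basic stochastic calculus and the Marchenko--Pastur theorem.

\paragraph{Outline --}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:general} states and proves the general theorem and applies it to learning. Section~\ref{sec:weak} treats weak features. The computations for the applications are in the appendices.

\section{The diffusion model of SGD}\label{sec:model}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $x_+=\max(x,0)$. Let $l_1,\dots,l_n:\R^d\to\R$ be the losses of $n$ samples and $\Loss=\frac1n\sum_kl_k$. GF is the equation $\dd\bh=-\nabla\Loss(\bh)\,\dd t$, and SGF is
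\begin{equation}\label{eq:sgf}
\dd\bh=-\nabla\Loss(\bh)\,\dd t+\sqrt\gamma\,\sqrt{\Sigma}(\bh)\,\dd\eta .
\end{equation}
Here $\eta$ is a standard Brownian motion in $\R^n$, and $\sqrt\Sigma$ is the $d\times n$ matrix with columns $(\nabla l_k-\nabla\Loss)/\sqrt n$. Thus $\Sigma=\sqrt\Sigma\sqrt\Sigma^{\top}$ is the covariance of the gradient of a uniformly chosen sample. As in~\cite{VRM}, the diffusion is the object of study. For its relation to discrete SGD see~\cite{LTE}.

\section{General fluctuation formula}\label{sec:general}

Fix $T<\infty$ and Borel coefficients $f:[0,T]\times\R^d\to\R^d$ and $G:[0,T]\times\R^d\to\R^{d\times n}$. For $0<\gamma\le1$, let $w_\gamma$ be a continuous adapted solution of
\begin{equation}\label{eq:sde}
\dd w_\gamma=f(t,w_\gamma)\,\dd t+\sqrt\gamma\,G(t,w_\gamma)\,\dd\eta,\qquad w_\gamma(0)=w_0\in\R^d,
\end{equation}
and let $\wo$ solve the equation with $\gamma=0$. We make one assumption.
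\begin{description}
\item[(H)] For each $t$, the map $f(t,\cdot)$ is differentiable at $\wo(t)$, with Jacobian $J(t)$, and $G(t,\cdot)$ is continuous at $\wo(t)$. There are $L<\infty$ and $\delta\in(0,\infty]$ such that, for all $t$ and all $|u|<\delta$,
\[
|f(t,\wo(t)+u)-f(t,\wo(t))|\le L|u|,\qquad |G(t,\wo(t)+u)|\le L(1+|u|).
\]
\end{description}
This holds with $\delta=1$ whenever $f$, $\partial_wf$ and $G$ are continuous. It holds with $\delta=\infty$ under the Lipschitz and linear growth conditions quoted in~\cite{VRM}, provided that the Jacobian appearing in their formula exists.

By (H), $J$ is measurable and has operator norm at most $L$. Let $U$ solve $\dot U=JU$, $U(0)=I$. Its inverse $V$ solves $\dot V=-VJ$, and both are bounded on $[0,T]$. The propagator $U(t,s)=U(t)V(s)$ is the time-ordered exponential $\mathcal T\exp\int_s^tJ$. Write $\bar G(s)=G(s,\wo(s))$ and define
\[
z_\gamma(t)=\frac{w_\gamma(t)-\wo(t)}{\sqrt\gamma},\qquad z(t)=U(t)\int_0^tV(s)\bar G(s)\,\dd\eta(s).
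\]
The integrand is deterministic, so $z$ is a continuous centered Gaussian process. By It\^o's isometry, $z(t)$ has covariance
\begin{equation}\label{eq:cov}
C(t)=\int_0^tU(t,s)\,\bar G(s)\bar G(s)^\top\,U(t,s)^\top\,\dd s .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(H)} and let $\gamma\to0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\max_{t\le T}|z_\gamma(t)-z(t)|\to0$ in probability. In particular, the law of $z_\gamma(t)$ tends to $\mathcal N(0,C(t))$.
\item If $\delta=\infty$, this maximum tends to $0$ in $L^q$ for every $q<\infty$. In particular, all joint moments of $z_\gamma$ tend to those of $z$, and $\gamma^{-1}\operatorname{Cov}w_\gamma(t)\to C(t)$.
\end{enumerate}
\end{theorem}

We use the continuity of the It\^o integral~\cite[Section~3.2]{KS}: if $B_k$ are progressively measurable and $\int_0^T|B_k|^2\dd s\to0$ in probability, then $\max_{t\le T}|\int_0^tB_k\,\dd\eta|\to0$ in probability.

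\begin{proof}
(i) Let $\gamma\to0$ along any sequence. We have $\dd z_\gamma=(Jz_\gamma+a_\gamma)\,\dd t+(\bar G+b_\gamma)\,\dd\eta$, where
\[
a_\gamma=\frac{f(t,\wo+\sqrt\gamma z_\gamma)-f(t,\wo)}{\sqrt\gamma}-Jz_\gamma,\qquad
b_\gamma=G(t,\wo+\sqrt\gamma z_\gamma)-G(t,\wo).
\]
The product rule for $Vz_\gamma$ gives
\begin{equation}\label{eq:duhamel}
z_\gamma(t)-z(t)=U(t)\Big(\int_0^tVa_\gamma\,\dd s+\int_0^tVb_\gamma\,\dd\eta\Big).
\end{equation}
Define the stopping time
\[
\theta_\gamma=T\wedge\inf\{t:|z_\gamma(t)-z(t)|\ge1\}.
\]
On $[0,\theta_\gamma]$ we have $|z_\gamma|\le Z:=1+\max_{t\le T}|z(t)|$, and $Z$ does not depend on $\gamma$. Fix a sample point, so that $Z$ is a constant. By (H), $\mathbf 1_{s\le\theta_\gamma}a_\gamma(s)$ and $\mathbf 1_{s\le\theta_\gamma}b_\gamma(s)$ tend to zero for every $s$. As soon as $\sqrt\gamma Z<\min(\delta,1)$, their norms are at most $2LZ$ and $3L$. Dominated convergence yields
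\[
\int_0^{\theta_\gamma}\big(|a_\gamma|+|b_\gamma|^2\big)\,\dd s\longrightarrow0\quad\text{almost surely.}
\]
By~\eqref{eq:duhamel} and the continuity of the It\^o integral, $\max_{t\le\theta_\gamma}|z_\gamma(t)-z(t)|\to0$ in probability. Whenever this maximum is less than $1$, we have $\theta_\gamma=T$. This proves (i).

(ii) It remains to check uniform integrability, for which we use the standard Lyapunov argument (see~\cite{Kha}). When $\delta=\infty$, the drift and diffusion coefficients of $z_\gamma$ have norms at most $L|z_\gamma|$ and $L(1+|z_\gamma|)$. Let $q\ge1$ and $c=2qL+4q^2L^2$. By It\^o's formula, $e^{-ct}(1+|z_\gamma(t)|^2)^q$ has nonpositive drift. It is positive, so it is a supermartingale, and the maximal inequality gives
\[
\Prob\Big(\max_{t\le T}|z_\gamma(t)|\ge x\Big)\le e^{cT}x^{-2q}\qquad(x>0).
\]
The same argument applies to $z$. Since $q$ is arbitrary, the maximum in (i) is bounded in every $L^q$, uniformly in $\gamma$. It therefore converges in every $L^q$.
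\end{proof}

\paragraph{The transition probability --}
If $C(t)$ is invertible, part (i) shows that for each Borel set $B$ whose boundary has Lebesgue measure zero,
\[
\Prob\big(w_\gamma(t)\in\wo(t)+\sqrt\gamma\,B\big)\longrightarrow\int_B\frac{\exp(-\frac12u^\top C(t)^{-1}u)}{\sqrt{(2\pi)^d\det C(t)}}\,\dd u .
\]
This is the Gaussian transition law of~\cite{VRM}, with the scale $\sqrt\gamma$ made explicit. That paper does not specify a mode of convergence. We read its formula as a limit of laws, which also makes sense for singular $C(t)$, and we do not assert pointwise convergence of densities. Part (ii) justifies computing moments by Wick's rule.

\subsection{An exact case}

If $f$ is affine in $w$ and $G$ does not depend on $w$, then $a_\gamma=b_\gamma=0$, so $z_\gamma=z$ for every $\gamma$. This explains the exact agreement found in~\cite{VRM} for the equation $\dd w=h(t)(y-w)\,\dd t+\sqrt\gamma\,\sigma(t)\,\dd\eta$.

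\subsection{Application to the test risk}

For~\eqref{eq:sgf} we have $f=-\nabla\Loss$, $G=\sqrt\Sigma$ and $\wo=\bh^{\GF}$. Assumption (H) holds if the $l_k$ are $C^2$, and it holds with $\delta=\infty$ if their Hessians are also bounded. Formula~\eqref{eq:cov} becomes
\begin{equation}\label{eq:covML}
C(t)=\int_0^tU(t,s)\,\Sigma(\bh^{\GF}(s))\,U(t,s)^\top\dd s,\qquad
U(t,s)=\mathcal T\exp\Big(-\int_s^t\nabla^2\Loss(\bh^{\GF}(u))\,\dd u\Big).
\end{equation}
This covariance determines the first correction to a smooth risk.

\begin{corollary}\label{cor:risk}
Assume \textup{(H)} with $\delta=\infty$. Suppose that $R:\R^d\to\R$ and the maps $f(t,\cdot)$ are $C^2$, with uniformly bounded second derivatives. Then, for each $t\le T$,
\[
\E R(w_\gamma(t))-R(\wo(t))=\frac\gamma2\Tr\big[\nabla^2R(\wo(t))\,C(t)\big]+\gamma\,\nabla R(\wo(t))\cdot m(t)+o(\gamma),
\]
where $m(t)=\frac12\int_0^tU(t,s)\sum_{j,k}C_{jk}(s)\,\partial_j\partial_kf(s,\wo(s))\,\dd s$.
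\end{corollary}

The proof is in Appendix~\ref{app:risk}. For a quadratic training loss, $f$ is affine and $m=0$.

\section{The weak features model}\label{sec:weak}

\subsection{Setting}

Fix $\beta,\bh^0\in\R^d$ and $\mu>0$. The data are $n$ independent pairs with $x^k\sim\mathcal N(0,I_d)$ and $y^k=\beta^\top x^k+\mu\epsilon^k$, where the $\epsilon^k$ are independent standard Gaussians. The learner uses the coordinates in a uniformly random set $\A\subseteq\{1,\dots,d\}$ of size $p$, independent of the data. Let $X$ be the $n\times p$ matrix of these coordinates, and let $H=X^\top X/n$. The training loss is $\Loss(\bh)=|y-X\bh|^2/(2n)$. In~\cite{VRM} the noise covariance is modeled by $\Sigma=2\Loss H$, so that SGF is
\begin{equation}\label{eq:weakSDE}
\dd\bh=\frac1nX^\top(y-X\bh)\,\dd t+\frac{\sqrt\gamma}{n}\,|y-X\bh|\,X^\top\dd\eta,\qquad\bh(0)=\bh^0_\A .
\end{equation}
The test risk, that is, half the mean squared error on a fresh sample, is
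\[
R(\bh)=\tfrac12\big(|\bh-\beta_\A|^2+|\beta_{\A^c}|^2+\mu^2\big).
\]

\subsection{Risk curves of GF and SGF}

For fixed data, the coefficients of~\eqref{eq:weakSDE} are globally Lipschitz and $J=-H$. Corollary~\ref{cor:risk} and~\eqref{eq:cov} give
\begin{gather}
\E_\eta R(\bh^{\SGF}(t))=R(\bh^{\GF}(t))+\frac\gamma2\Tr C(t)+o(\gamma),\label{eq:split}\\
\Tr C(t)=\int_0^t\frac1n\big|y-X\bh^{\GF}(s)\big|^2\,\Tr\big[He^{-2(t-s)H}\big]\,\dd s.\label{eq:trC}
\end{gather}
For the Gaussian approximation $\bh^{\GF}+\sqrt\gamma z$, which is the estimator evaluated in~\cite{VRM}, equation~\eqref{eq:split} holds without remainder. The risk curves are its averages over the data and $\A$:
\[
\Et^{\GF}(t)=\E R(\bh^{\GF}(t)),\qquad \Et^{\SGF}(t)=\Et^{\GF}(t)+\frac\gamma2\,\E\Tr C(t).
\]
Let $\sigma_1,\dots,\sigma_r$, with $r=\min(n,p)$, be the eigenvalues of $H$ that are almost surely positive. Set
\[
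\Delta=|\beta-\bh^0|^2,\qquad \nu=\Big(1-\frac pd\Big)|\beta|^2+\mu^2,\qquad
K(t,\sigma,\sigma')=\int_0^te^{-2\sigma s-2\sigma'(t-s)}\,\dd s .
\]
For $\sigma\ne\sigma'$ the last expression equals $(e^{-2\sigma t}-e^{-2\sigma't})/(2(\sigma'-\sigma))$. Finally, with $\alpha_\pm=(1\pm\sqrt\alpha)^2$, let
\[
\rho_\alpha(\dd\sigma)=\frac{\sqrt{(\alpha_+-\sigma)(\sigma-\alpha_-)}}{2\pi\alpha\sigma}\,\mathbf 1_{[\alpha_-,\alpha_+]}(\sigma)\,\dd\sigma
\]
be the absolutely continuous part of the Marchenko--Pastur law. Its mass is $\min(1,1/\alpha)$.

\begin{theorem}\label{thm:weak}
\textup{(i)} For all $n$, $p\le d$ and $t\ge0$,
\begin{align}
2\Et^{\GF}(t)&=\frac\Delta d\Big[(p-n)_++\E\sum_{i\le r}e^{-2\sigma_it}\Big]+\nu\Big[1+\frac1n\E\sum_{i\le r}\frac{(1-e^{-\sigma_it})^2}{\sigma_i}\Big],\label{eq:finGF}\\
\E\Tr C(t)&=\E\sum_{i,j\le r}\Big(\frac\Delta d\sigma_i+\frac\nu n\Big)\sigma_jK(t,\sigma_i,\sigma_j)+\frac\nu2\Big(1-\frac pn\Big)_+\E\sum_{j\le r}\big(1-e^{-2\sigma_jt}\big).\label{eq:finC}
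\end{align}
\textup{(ii)} Let $n,p,d\to\infty$ with $p/n\to\alpha>0$, $d/n\to\psi<\infty$, $|\beta|=1$, $\Delta\to\bar\Delta$ and $\gamma=\gamma'/d$. Put $\bar\nu=1-\alpha/\psi+\mu^2$. Then
\begin{align}
2\Et^{\GF}(t)&\to\frac{\bar\Delta}\psi\Big[(\alpha-1)_++\alpha\int e^{-2\sigma t}\dd\rho_\alpha\Big]+\bar\nu\Big[1+\alpha\int\frac{(1-e^{-\sigma t})^2}{\sigma}\dd\rho_\alpha\Big],\label{eq:asGF}\\
\Et^{\SGF}(t)-\Et^{\GF}(t)&\to\frac{\gamma'\alpha}{2\psi}\Big[\frac{\alpha\bar\Delta}{\psi}F_1+\bar\nu\Big(\alpha F_2+(1-\alpha)_+\int\frac{1-e^{-2\sigma t}}2\dd\rho_\alpha\Big)\Big],\label{eq:asC}
\end{align}
where $F_1$ and $F_2$ are the integrals of $\sigma\sigma'K(t,\sigma,\sigma')$ and $\frac12(\sigma+\sigma')K(t,\sigma,\sigma')$ against $\rho_\alpha\otimes\rho_\alpha$.

\smallskip\noindent
\textup{(iii)} As $t\to\infty$, the right side of~\eqref{eq:asC} tends to $\dfrac{\gamma'\alpha}{4\psi}\,\bar\nu\,(1-\alpha)_+$.
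\end{theorem}

Part (i) is proved in Appendix~\ref{app:finite}, and parts (ii) and (iii) in Appendix~\ref{app:asym}. The asymptotic curves of~\cite{VRM} are the case $\bar\Delta=2$. In that case the coefficient of $\int e^{-2\sigma t}\dd\rho_\alpha$ in the limit of $\Et^{\GF}$ is $\alpha/\psi$. This agrees with the appendix of~\cite{VRM}; the value $\alpha/(2\psi)$ in its main text is a misprint.

\subsection{Discussion of the approximation}

The expansion~\eqref{eq:split} is at fixed dimension, while~\eqref{eq:asC} lets the dimension grow. The following bound connects the two. It is not needed for the preceding results. For fixed data, let
\[
D(t)=\E_\eta R(\bh^{\SGF}(t))-R(\bh^{\GF}(t))
\]
be the exact difference of risks for~\eqref{eq:weakSDE}.

\begin{proposition}\label{prop:error}
If $\kappa=\frac\gamma2\Tr H<1$, then for all $t\ge0$,
\[
0\le D(t)-\frac\gamma2\Tr C(t)\le\frac{\kappa}{1-\kappa}\cdot\frac{\gamma p}{2}\,\Loss(\bh^0_\A).
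\]
\end{proposition}

The proof is in Appendix~\ref{app:finite}. In the regime of Theorem~\ref{thm:weak}(ii), $\kappa\to\gamma'\alpha/(2\psi)$ in probability, $\gamma p\to\gamma'\alpha/\psi$, and $\E\Loss(\bh^0_\A)=(p\Delta/d+\nu)/2$ stays bounded. For small $\gamma'$ the error is therefore of order $\gamma'^2$ in probability, uniformly in time as the dimension grows. Its sign is consistent with the underestimate seen in the SGD simulations of~\cite{VRM}.

The expansion in $\gamma$ has to precede the average over the data. For $n=p=d=1$ and $X=x$, equations~\eqref{eq:volterra} give
\[
D(t)=\Loss(\bh^0)\,x^{-2}e^{-2x^2t}\big(e^{\gamma x^4t}-1\big).
\]
Since $\E[\Loss(\bh^0)\mid x]\ge\mu^2/2$, the Gaussian average of $D(t)$ is infinite for all $\gamma,t>0$. This is why $\Et^{\SGF}$ is defined through the Gaussian approximation.

\section{Conclusion}

Stopping the diffusion relative to its Gaussian approximation reduces the covariance formula to dominated convergence, under local assumptions that cover every $C^2$ training loss. For weak features, the risk curves then require only the second moments of two linear flows and the limiting spectrum of $H$.

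\appendix

\section{Expansion of the test risk}\label{app:risk}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $g$ be $R$ or a coordinate of $f(s,\cdot)$. At time $s$, Taylor's formula reads
\[
\frac{g(w_\gamma)-g(\wo)-\sqrt\gamma\,\nabla g(\wo)\cdot z_\gamma}{\gamma}=\int_0^1(1-u)\,z_\gamma^\top\nabla^2g(\wo+u\sqrt\gamma z_\gamma)\,z_\gamma\,\dd u .
\]
By Theorem~\ref{thm:main}, the right side tends in probability to $\frac12z^\top\nabla^2g(\wo)z$ and is bounded in $L^2$, uniformly in $s$ and $\gamma$. Its mean thus tends to $\frac12\Tr[\nabla^2g(\wo(s))C(s)]$.

When $g$ is a coordinate of $f(s,\cdot)$, the left side is that coordinate of $a_\gamma(s)/\sqrt\gamma$. Take expectations in~\eqref{eq:duhamel}. The stochastic integral is centered because $|b_\gamma|\le L(2+|z_\gamma|)$, so bounded convergence in $s$ gives $\E z_\gamma(t)/\sqrt\gamma\to m(t)$. The choice $g=R$, $s=t$ finishes the proof.
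\end{proof}

\section{Weak features at finite size}\label{app:finite}

Let $v=\bh^0_\A-\beta_\A$ and $\xi=y-X\beta_\A$. Given $\A$, the vector $v$ is fixed and $X$ has independent standard Gaussian entries. The vector $\xi$ is then independent of $X$ and centered, with covariance $(|\beta_{\A^c}|^2+\mu^2)I_n$.

\begin{lemma}\label{lem:avg}
Let $P,Q$ be matrix functions of $X$ such that $P^\top P=\varphi(H)$ for a scalar function $\varphi$. Let $W$ be a function of the eigenvalues of $H$. If $P,Q,W$ grow at most polynomially in $X$, then
\[
\E\big[W\,|Pv+Q\xi|^2\big]=\E\Big[W\Big(\frac\Delta d|P|^2+\nu|Q|^2\Big)\Big].
\]
\end{lemma}

\begin{proof}
Averaging over $\xi$ removes the cross term, so the expectation given $\A$ is
\[
v^\top\E[W\varphi(H)]\,v+(|\beta_{\A^c}|^2+\mu^2)\,\E[W|Q|^2].
\]
For orthogonal $O$, the map $X\mapsto XO$ preserves the law of $X$, fixes $W$ and conjugates $H$. Hence $\E[W\varphi(H)]$ commutes with every $O$ and is a multiple of $I_p$. Taking traces shows that the multiple is $\E[W|P|^2]/p$. Each index lies in $\A$ with probability $p/d$, so $\E|v|^2=p\Delta/d$ and $\E|\beta_{\A^c}|^2+\mu^2=\nu$.
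\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(i)]
The error $\bh^{\GF}-\beta_\A$ solves $\dot u=-Hu+X^\top\xi/n$ with $u(0)=v$. The residual $y-X\bh^{\GF}$ solves $\dot u=-XX^\top u/n$ with $u(0)=\xi-Xv$. Therefore
\begin{align}
\bh^{\GF}(t)-\beta_\A&=e^{-tH}v+\Big(\frac1n\int_0^te^{-sH}X^\top\dd s\Big)\xi,\label{eq:err}\\
y-X\bh^{\GF}(s)&=-Xe^{-sH}v+e^{-sXX^\top/n}\,\xi.\label{eq:res}
\end{align}
Both have the form $Pv+Q\xi$ of Lemma~\ref{lem:avg}. Besides $\sigma_1,\dots,\sigma_r$, the matrices $H$ and $XX^\top/n$ have $(p-n)_+$ and $(n-p)_+$ zero eigenvalues respectively.

In~\eqref{eq:err},
\[
|P|^2=(p-n)_++\sum_ie^{-2\sigma_it},\qquad |Q|^2=\frac1n\sum_i\frac{(1-e^{-\sigma_it})^2}{\sigma_i}.
\]
The lemma with $W=1$ gives~\eqref{eq:finGF}.

In~\eqref{eq:res},
\[
|P|^2=n\sum_i\sigma_ie^{-2\sigma_is},\qquad |Q|^2=(n-p)_++\sum_ie^{-2\sigma_is}.
\]
The lemma with $W=\sum_j\sigma_je^{-2\sigma_j(t-s)}$, inserted in~\eqref{eq:trC}, gives
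\[
\E\Tr C(t)=\E\int_0^t\Big[\sum_i\Big(\frac\Delta d\sigma_i+\frac\nu n\Big)e^{-2\sigma_is}+\nu\Big(1-\frac pn\Big)_+\Big]\sum_j\sigma_je^{-2\sigma_j(t-s)}\,\dd s .
\]
Integrating in $s$ yields~\eqref{eq:finC}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Put $\ell_\gamma(s)=2\E_\eta\Loss(\bh^{\SGF}(s))$, $\ell_0(s)=2\Loss(\bh^{\GF}(s))$ and $k_j(s)=\Tr[H^je^{-2sH}]$. The function $\ell_\gamma$ is locally bounded by the moment bound in the proof of Theorem~\ref{thm:main}. Here $a_\gamma=0$, so~\eqref{eq:duhamel} and It\^o's isometry show that $\bh^{\SGF}(t)-\bh^{\GF}(t)$ is centered, with covariance $\gamma\int_0^t\ell_\gamma(s)He^{-2(t-s)H}\dd s$. As $R$ and $\Loss$ are quadratic,
\begin{equation}\label{eq:volterra}
D=\frac\gamma2\,k_1*\ell_\gamma,\qquad\ell_\gamma=\ell_0+\gamma\,k_2*\ell_\gamma,
\end{equation}
where $*$ is convolution on $[0,\infty)$. Convolve the second equation with $\frac\gamma2k_1$ and use $\Tr C=k_1*\ell_0$ to get
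\[
D=\frac\gamma2\Tr C+\gamma\,k_2*D .
\]
The last term is nonnegative and $\gamma\int_0^\infty k_2=\kappa$. Since $\ell_0$ is nonincreasing and $\int_0^\infty k_1\le p/2$, we have $\frac\gamma2\Tr C\le M:=\gamma p\,\ell_0(0)/4$. It follows that $\sup_{[0,t]}D\le M/(1-\kappa)$, and the last term is at most $\kappa M/(1-\kappa)$.
\end{proof}

\section{Asymptotic risk curves}\label{app:asym}

We use the Marchenko--Pastur theorem~\cite{MP}, \cite[Chapter~3]{BS} in the following form. Let $X$ be the $n\times p$ corner of an infinite array of independent standard Gaussians, with $p/n\to\alpha\in(0,\infty)$. Then, almost surely, the empirical eigenvalue distribution of $X^\top X/n$ converges weakly to $(1-1/\alpha)_+\delta_0+\rho_\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}(ii) and (iii)]
The right sides of~\eqref{eq:finGF} and~\eqref{eq:finC} involve only the law of $X$, so we may realize $X$ as such a corner. Removing the $(p-n)_+$ zero eigenvalues shows that $\hat\rho=\frac1p\sum_{i\le r}\delta_{\sigma_i}$ converges weakly to $\rho_\alpha$, almost surely. Hence also $\hat\rho\otimes\hat\rho\to\rho_\alpha\otimes\rho_\alpha$.

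The single and double sums in~\eqref{eq:finGF} and~\eqref{eq:finC} are $p$ and $p^2$ times integrals against these measures. For $t>0$ the integrands are continuous and bounded on $[0,\infty)$ and $[0,\infty)^2$ respectively, because
\begin{equation}\label{eq:bounds}
\frac{(1-e^{-\sigma t})^2}{\sigma}\le t,\qquad \sigma'K\le\frac12,\qquad\sigma\sigma'K\le\frac1t .
\end{equation}
For the last bound, split the integral defining $K$ at $t/2$. For $s\ge t/2$ we have $\sigma e^{-2\sigma s}\le1/t$, while $\sigma'e^{-2\sigma'(t-s)}$ has integral at most $1/2$. The other half is symmetric. At $t=0$ the integrands are constant.

The integrals thus converge almost surely, and their expectations converge by bounded convergence. Now use $p/d\to\alpha/\psi$ and $p/n\to\alpha$, and multiply~\eqref{eq:finC} by $\gamma/2=\gamma'/(2d)$. This gives~\eqref{eq:asGF} and~\eqref{eq:asC}, since the symmetry of $K$ allows $\sigma'K$ to be replaced by $\frac12(\sigma+\sigma')K$.

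For (iii), note that $K\le te^{-2t\min(\sigma,\sigma')}\to0$ when $\sigma,\sigma'>0$, and that $\rho_\alpha$ has no atom at $0$. By~\eqref{eq:bounds} and bounded convergence, $F_1$ and $F_2$ tend to $0$, and the single integral in~\eqref{eq:asC} tends to $\frac12\min(1,1/\alpha)$. Since $(1-\alpha)_+\min(1,1/\alpha)=(1-\alpha)_+$, the claim follows, including at the interpolation threshold $\alpha=1$.
\end{proof}

\end{document}
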